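# THE LEAST ALGEBRAIC DEGREE AT WHICH HIGHER-ORDER GÂTEAUX OPTIMALITY CONDITIONS FAIL

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a constant factor, the least degree of a counterexample to Luu's necessary and sufficient conditions of order $n\ge2$ in multiobjective optimization. The data considered are sums of $C^n$ mappings and algebraic terms of degree at most $D$ that are $n$-times Gâteaux differentiable throughout a neighborhood of the reference point. For either condition, the least $D$ admitting a counterexample lies between $n^{1/3}$ and $2n^{1/3}+6$. For rational terms it lies between $\sqrt{2n+6}$ and $\sqrt{2n}+4$. The algebraic lower bound comes from an effective form of Tamm's theorem: on an open subset of any real normed space, an algebraic function of degree at most $D$ $(D\ge2)$ that is $D(D-1)^2$-times Gâteaux differentiable at every point is analytic. The cubic order is best possible, even in two variables and with continuous derivatives.

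**Keywords** Higher-order optimality conditions, higher-order Gâteaux derivatives, strict local Pareto minimum of order $n$, algebraic functions, Tamm's theorem.

## 1 Introduction

Strict minima of order $n$ were studied by Studniarski [15] for scalar problems and by Jiménez [9] for vector problems. Luu [12] stated necessary conditions along higher-order tangent vectors, and sufficient conditions for such minima, assuming only that the objective is $n$-times Gâteaux differentiable. This assumption gives an expansion along each fixed line, whereas the proofs in [12] use it along varying directions. They are valid for Fréchet differentiable data, but lines do not control curves in general (compare [2], [4]), and the conditions can fail. One may still hope that they hold for data defined by polynomial equations of moderate degree.

The closest earlier work belongs to real algebraic geometry. Tamm [16] proved that, for a given globally subanalytic function, some finite order of differentiability forces analyticity. Parametric and log-analytic versions are due to van den Dries–Miller [6] and Kaiser–Opris [10]. For semialgebraic functions, Ramanakoraisina [14] showed that the order can be chosen in terms of the degree and the dimension (see also [3, Theorem 8.10.5]). Bochnak–Siciak [5] proved that analyticity can be checked on planes, which suggests that the dimension should play no role. To our knowledge, the growth of the required order with the degree has not been determined.

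Our aim is to show that this growth is cubic, and to deduce how far the conditions of [12] extend beyond smooth data. The order $D(D-1)^2$ suffices in every normed space, with Gâteaux differentiability on an open set and no continuity assumption (Theorem 3.1). The order $D^2(D-1)/8-3$ does not suffice in the plane when $D\ge8$ is a multiple of $4$ (Example 4.2). For rational functions of even degree $D\ge4$ the exact threshold is $D^2/2-2$ (Theorem 3.2 and Example 4.1). Theorem 4.2 gives the least degree of a counterexample to the optimality conditions, asymptotically within a factor $2$ for algebraic terms and within an additive constant for rational terms. We do not determine the leading constant in the algebraic case.

Two of our devices are borrowed. Bézout's theorem is applied to a polar curve, as in Gwoździewicz [8], and our examples use chains of power substitutions, as in Kollár [11].

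## 2 Notions and definitions

Let $X$ be a real normed space. As in [12], a mapping $f$ into a normed space is *$n$-times Gâteaux differentiable* at $\bar x$ iff there is a continuous polynomial
$$P^f(v)=f(\bar x)+\sum_{k=1}^n\frac1{k!}f_G^{(k)}(\bar x)(v)^k$$
such that, for each fixed $v\in X$,
$$f(\bar x+tv)=P^f(tv)+o(t^n)\qquad(t\to0).$$
We always take $n\ge1$. A function with this property at every point is continuous along lines.

Let $U\subset X$ be open and $\varphi:U\to\mathbb R$. We call $\varphi$ *algebraic of degree at most $D$* iff
$$F(x,\varphi(x))=0\qquad(\forall x\in U)\tag{1}$$
for some nonzero continuous polynomial $F(x,z)$ on $X\times\mathbb R$ of total degree at most $D$. Every semialgebraic function on an open subset of $\mathbb R^d$ is algebraic of some degree. We call $\varphi$ *rational of degree at most $D$* iff $q\varphi=p$ on $U$, where $p$ and $q\ne0$ are continuous polynomials of degree at most $D$. It is *analytic* iff near each $\bar x\in U$ it equals a series $\sum_kP_k(x-\bar x)$ of $k$-homogeneous polynomials with $|P_k(v)|\le L^{k+1}\|v\|^k$ for some $L$.

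The class $\mathcal A(n,D)$ consists of the mappings that near $\bar x$ have the form
$$f_0+\varphi_1e_1+\dots+\varphi_ke_k.$$
Here $f_0$ is of class $C^n$, the $e_i$ are fixed vectors, and each $\varphi_i$ is algebraic of degree at most $D$ and $n$-times Gâteaux differentiable at every point near $\bar x$. The class $\mathcal R(n,D)$ is defined in the same way with rational $\varphi_i$.

Let $f,g,h$ map $X$ into normed spaces $Y,Z,W$. Let $C\subset X$, and let $Q\subset Y$ and $S\subset Z$ be closed convex cones. Consider Problem (MP):
$$\min f(x)\quad\text{s.t.}\quad x\in C,\ -g(x)\in S,\ h(x)=0.$$
A feasible $\bar x$ is a *local weak minimum* iff $f(x)-f(\bar x)\notin-\operatorname{int}Q$ for all feasible $x$ near $\bar x$. It is a *strict local Pareto minimum of order $n$* iff for some $c>0$ one has $d(f(x)-f(\bar x);-Q)\ge c\|x-\bar x\|^n$ for all such $x$.

Given $v_1,\dots,v_n\in X$, put
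$$\gamma(t)=\sum_{k=1}^n\frac{t^k}{k!}v_k,\qquad H_k^f=\frac{d^k}{dt^k}P^f(\gamma(t))\Big|_{t=0}.$$
The vector $v_n$ is an *$n$th order tangent vector* to $C$ at $\bar x$, with associated vectors $v_1,\dots,v_{n-1}$, iff $d(\bar x+\gamma(t);C)=o(t^n)$ as $t\downarrow0$. The first-order tangent vectors form the cone $T_{\bar x}C$. Theorems 3.1 and 4.1 of [12] make the following assertions.

**(N$_n$)** Let $h$ be absent and let $\bar x$ be a local weak minimum. Let $v_n$ be an $n$th order tangent vector to $C$ at $\bar x$. Suppose that for some $m\le n$,
$$H_k^g\in-S\ \ (1\le k<m),\qquad H_m^g\in-\operatorname{int}S,\qquad H_k^f=0\ \ (1\le k<n).$$
Then $H_n^f\notin-\operatorname{int}Q$.

**(S$_n$)** Let $\dim X<\infty$, let $C$ be convex and let $\bar x$ be feasible. Suppose that for every unit vector $v\in T_{\bar x}C$:

(i) $f_G^{(k)}(\bar x)(v)^k\in Q$ for $1\le k<n$;

(ii) $f_G^{(n)}(\bar x)(v)^n\notin-Q$ whenever $g_G'(\bar x)v\in-\operatorname{cl}\operatorname{cone}(S+g(\bar x))$ and $h_G'(\bar x)v=0$.

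Then $\bar x$ is a strict local Pareto minimum of order $n$.

For a single objective, Theorems 3.2 and 4.2 of [12] reduce to the same assertions.

The *initial form* of a nonzero power series is its lowest nonzero homogeneous part. The degree of this form is the *order* of the series, and $\operatorname{ord}0=\infty$. If $F(x,z)$ is a squarefree polynomial of degree at most $D$ on $\mathbb C^d\times\mathbb C$ that depends on $z$, then $\Delta(x)=\operatorname{Res}_z(F,F_z)$ satisfies
$$\Delta\ne0,\qquad\deg\Delta\le D(D-1),\qquad\Delta\in(F,F_z).\tag{2}$$

We use Bézout's theorem in three forms [7].

- Each irreducible component of the common zero set of two polynomials of degree at most $k$ $(k\ge1)$ has degree at most $k^2$.
- On a branch of an irreducible curve of degree $k$, a polynomial of degree at most $D$ vanishes identically or has order at most $kD$.
- For coprime $p,q$ on $\mathbb C^2$, the intersection multiplicity $I_0(p,q)$ depends only on the ideal $(p,q)$, and $\operatorname{ord}p\cdot\operatorname{ord}q\le I_0(p,q)\le\deg p\cdot\deg q$.

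## 3 Higher-order Gâteaux differentiability of algebraic functions

Throughout this section, $D\ge2$ and $N=D(D-1)^2$.

**Theorem 3.1** *Let $U$ be an open subset of a real normed space, and let $\varphi:U\to\mathbb R$ be algebraic of degree at most $D$. If $\varphi$ is $n$-times Gâteaux differentiable at every point of $U$ and $n\ge D(D-1)^2$, then $\varphi$ is analytic on $U$.*

We shall continue the Gâteaux expansion to an exact root of (1) by Newton's method. Each Newton correction is a quotient of two forms, and the difficulty is to show that it is a polynomial. A pole would produce a noncontractible loop on a plane section of $\{F=0\}$. The first lemma will rule out this loop.

**Lemma 3.1** *Let $G(t,y,z)$ be a complex polynomial of degree at most $D$ with $G(0)=0$, and write $G_t=G(t,\cdot,\cdot)$. Assume that $G_0\ne0$ and that no repeated irreducible factor of $G_0$ vanishes at the origin. Then there are a closed ball $B\subset\mathbb C^2$ centered at $0$ and $c>0$ such that, for all small $t\neq0$, the set*
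$$V_t=B\cap\{G_t=0\}\quad\text{is a retract of}\quad T_t=B\cap\{|G_t|\le c|t|^N\}.$$

**Proof** A polynomial has finitely many critical values. Hence the critical points of $G_0$ near $0$ lie on $\{G_0=0\}$. They are isolated, since this curve is reduced near $0$. Choose $B$ so that $G_0$ has no critical point in $B\setminus\{0\}$ and $\partial B$ is transversal to $\{G_0=0\}$. All sufficiently small balls have the latter property [13, Corollary 2.9]. By compactness there is $\eta_0>0$ such that, for small $t$, the map $G_t|_{\partial B}$ is a submersion wherever $|G_t|\le\eta_0$.

Let $\Gamma=\{G_y=G_z=0\}\subset\mathbb C^3$. Each irreducible component of $\Gamma$ through $0$ has dimension at least one, and $0$ is isolated in its intersection with $\{t=0\}$. So it is a curve, and its degree is at most $(D-1)^2$. The critical points of $G_t$ in $B$, if any, tend to $0$ with $t$. For small $t$ they therefore lie on the finitely many branches of these curves at $0$.

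Parametrize such a branch injectively by a parameter $\tau$ near $0$. On it, $G$ vanishes identically or has order at most $D(D-1)^2=N$ in $\tau$. Also $t=O(\tau)$. Hence there is $c>0$ such that, for small $t\ne0$, every nonzero critical value of $G_t$ in $B$ has modulus at least $2c|t|^N$.

Fix a small $t\ne0$ with $2c|t|^N<\eta_0$. Over the punctured disc $\{0<|\lambda|<2c|t|^N\}$, both $G_t|_B$ and $G_t|_{\partial B}$ are proper submersions. By a partition of unity, the radial vector field $-\lambda$ lifts to a vector field tangent to $\partial B$. For every $0<\varepsilon<c|t|^N$, its flow retracts $T_t$ onto $B\cap\{|G_t|\le\varepsilon\}$.

The compact semialgebraic set $V_t$ is triangulable [3, Theorem 9.2.1], so it is a retract of one of its neighborhoods. That neighborhood contains $B\cap\{|G_t|\le\varepsilon\}$ for small $\varepsilon$. Composing the two retractions proves the lemma. $\square$

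**Lemma 3.2** *Let $F(x,z)$ be a squarefree polynomial of degree at most $D$ on $\mathbb C^d\times\mathbb C$, and let $P$ be a convergent power series with $P(0)=0$. Suppose that $F(x,P(x))$ and $F_z(x,P(x))$ have finite orders $M$ and $\delta$ and initial forms $\alpha$ and $\beta$. If $M>N$ and $M>2\delta$, then $\beta$ divides $\alpha$.*

**Proof** *Step 1: reduction to the case $F(0,z)\not\equiv0$.* Let $\ell$ be the linear part of $P$. Replacing $F$ by $F(x,z+\ell(x))$ and $P$ by $P-\ell$, we may assume $dP(0)=0$. Choose $e\in\mathbb C^d$ with $F(ze,z)\not\equiv0$, and put $\tilde F(x,z)=F(x+ze,z)$. This polynomial is squarefree of degree at most $D$.

By the implicit function theorem, there is a convergent series $\tilde P$ of order at least $2$ with $\tilde P=P\circ\chi$, where $\chi(x)=x+\tilde P(x)e$. Writing $R=F(\cdot,P)$, we have
$$\tilde F(\cdot,\tilde P)=R\circ\chi,\qquad \tilde F_z(\cdot,\tilde P)=\big[(1-\partial_eP)F_z(\cdot,P)+\partial_eR\big]\circ\chi.$$
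The map $\chi$ is tangent to the identity. Since $M>\max\{2,2\delta\}$, we also have $\operatorname{ord}\partial_eR\ge M-1>\delta$. So $(\tilde F,\tilde P)$ has the same initial forms $\alpha,\beta$, and we may assume $F(0,z)\not\equiv0$. As $F(0,0)=0$, the polynomial $F$ depends on $z$, and (2) applies.

*Step 2: restriction to a plane.* Suppose that $\beta$ does not divide $\alpha$, and write $\alpha/\beta=\alpha_1/\beta_1$ in lowest terms. By the Nullstellensatz there is $v\in\mathbb C^d$ with $\beta_1(v)=0\ne\alpha_1(v)$. Choose $w$ with $\beta(w)\Delta(w)\ne0$. Then $\beta(v+sw)\not\equiv0$, and
$$\rho(s)=\frac{\alpha(v+sw)}{\beta(v+sw)}$$
has a pole at $s=0$.

Put $G(t,y,z)=F(tv+yw,z)$ and $p(t,y)=P(tv+yw)$. By (2), a repeated irreducible factor of $G_0=F(yw,z)$ divides the nonzero polynomial $\Delta(yw)$. If it vanished at the origin, it would be a constant multiple of $y$, contrary to $F(0,z)\not\equiv0$. Thus Lemma 3.1 applies to $G$.

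*Step 3: a loop around the pole.* Let $K=M-\delta$. Since $2K>M$, Taylor's formula in $z$ gives
$$G\big(t,ts,p(t,ts)+t^Ku\big)=t^M\big[\alpha(v+sw)+\beta(v+sw)u+tE(t,s,u)\big],\tag{3}$$
where $E$ is holomorphic for $(s,u)$ in any prescribed bounded set and $t$ small.

Choose $\sigma>0$ such that $\beta(v+sw)\ne0$ for $0<|s|\le\sigma$, and choose $L>\max_{|s|=\sigma}|\rho(s)|$. By Rouché's theorem, for small $t$ and $s$ near the circle $|s|=\sigma$, the bracket in (3) has exactly one zero $u_t(s)$ in $|u|<L$. This zero is holomorphic in $s$, and $u_t\to-\rho$ uniformly on the circle as $t\to0$. For small $t\ne0$ we obtain a loop in $V_t$:
$$\Lambda_t:\quad s\mapsto\big(ts,\ p(t,ts)+t^Ku_t(s)\big),\qquad|s|=\sigma.$$

This loop is the image of a loop in the bidisc $\{|s|\le\sigma,\ |u|\le L\}$ under the map $(s,u)\mapsto(ts,p(t,ts)+t^Ku)$. For small $t$ the image of the whole bidisc lies in $B$, and on it $G_t=O(|t|^M)$ by (3). Since $M>N$, this image lies in $T_t$. Hence $\Lambda_t$ is contractible in $T_t$. By Lemma 3.1, it is contractible in $V_t$.

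*Step 4: residues.* A polynomial $1$-form has continuous local primitives on the complex curve $\{G_t=0\}$. Indeed, near any point, parametrize each branch bijectively by a disc and take the primitive vanishing at the center. These primitives differ on overlaps by locally constant functions. So the form has integral zero over every contractible loop in the curve.

Since $p(t,ts)$ is holomorphic for $|s|\le\sigma$, it follows that for every integer $j\ge0$,
$$0=\int_{\Lambda_t}y^jz\,dy=t^{j+1+K}\int_{|s|=\sigma}s^ju_t(s)\,ds.$$
Dividing by the power of $t$ and letting $t\to0$, we get $\operatorname{res}_{s=0}s^j\rho(s)=0$ for all $j\ge0$. This contradicts the pole of $\rho$ at $0$. $\square$

**Lemma 3.3** *Let $\varphi$ be algebraic of degree at most $D$ near $0\in\mathbb R^d$ and $n$-times Gâteaux differentiable at $0$, where $n\ge N$. Then there are a convergent real power series $\psi$ and a nonzero form $\beta$ such that, for each $v$ with $\beta(v)\ne0$, one has $\varphi(tv)=\psi(tv)$ for all sufficiently small $t$.*

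**Proof** We may assume that $\varphi(0)=0$ and that $F$ in (1) is squarefree. It depends on $z$, since a nonzero polynomial in $x$ cannot vanish on an open set. Let $P=P^\varphi$. Then (1) gives $F(tv,P(tv))=o(t^n)$ for all $v$, so $\operatorname{ord}F(x,P)>n\ge D(D-1)$. Substituting $z=P$ in (2), we obtain
$$\delta:=\operatorname{ord}F_z(x,P)\le D(D-1)\le n.$$
Let $\beta$ be the initial form of $F_z(x,P)$. With $r=\varphi(tv)-P(tv)=o(t^n)$, we have
$$0=F(tv,P(tv))+F_z(tv,P(tv))\,r+O(r^2).$$
Hence $F(tv,P(tv))=o(t^{n+\delta})$ for all $v$, that is,
$$M:=\operatorname{ord}F(x,P)\ge n+\delta+1.$$

Suppose that $M$ is finite, and let $\alpha$ be the initial form of $F(x,P)$. By Lemma 3.2, $\alpha/\beta$ is a real form of degree $M-\delta>n\ge\delta$. Replace $P$ by $P-\alpha/\beta$. This preserves $\delta$, $\beta$ and the terms of $P$ of degree at most $n$. It increases $M$, because the terms of degree $M$ cancel and $2(M-\delta)>M$.

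Iterating, we obtain a formal series $\psi$ with $F(x,\psi)=0$ that agrees with $P^\varphi$ up to degree $n$. By Artin's theorem [1], a formal solution of an analytic equation agrees to any prescribed order with a convergent solution. Since $F$ has only finitely many roots in the domain $\mathbb R[[x]]$, the series $\psi$ converges.

Finally, let $\beta(v)\ne0$ and put $r=\varphi(tv)-\psi(tv)=o(t^n)$. Then
$$0=F(tv,\varphi(tv))-F(tv,\psi(tv))=r\,t^\delta\big(\beta(v)+o(1)\big).$$
Thus $r=0$ for small $t$. $\square$

The last lemma passes to infinite dimension. It does not require completeness.

**Lemma 3.4** *Let $\varphi$ be algebraic on an open ball $U$ centered at $0\in X$. Assume that $\varphi|_{U\cap X_0}$ is analytic for every finite-dimensional subspace $X_0$. Then near $0$ one has $\varphi=\sum_kP_k$, with $P_k$ a $k$-homogeneous polynomial and $|P_k(v)|\le L^{k+1}\|v\|^k$ for some $L$.*

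**Proof** Let $P_k(v)$ be the coefficient of $t^k$ in $\varphi(tv)$. It is a $k$-homogeneous polynomial on every finite-dimensional subspace, and hence on $X$ by polarization. For $k\ge1$, apply the identity
$$k!\,P_k(v)=\sum_{j=0}^k(-1)^{k-j}\binom kjP_k(a+jv)$$
with $\|v\|=\varepsilon/k$. It shows that
$$|P_k|\le A\ \text{on a closed ball of radius }\varepsilon\quad\Longrightarrow\quad|P_k(v)|\le A(6/\varepsilon)^k\|v\|^k\ \ (\forall v).\tag{4}$$

We first prove by induction that each $P_k$ is continuous. Suppose that $P_0,\dots,P_{k-1}$ are continuous. Then
$$F\Big(tv,\ \sum_{i<k}t^iP_i(v)+t^ku\Big)$$
is a nonzero continuous polynomial in $(t,v,u)$. Let $F_*(v,u)$ be its lowest nonzero coefficient with respect to $t$. Substitute $u=t^{-k}(\varphi(tv)-\sum_{i<k}t^iP_i(v))$, divide by the lowest power of $t$ and let $t\to0$. This gives $F_*(v,P_k(v))=0$ for all $v$, so $F_*$ has positive degree in $u$. On a small ball where its leading coefficient is bounded away from zero, $P_k$ is bounded. By (4), $P_k$ is continuous.

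Now take $F$ of least degree in (1). Then $F_z(x,\varphi(x))$ does not vanish identically on $U$. It is analytic on every diameter of $U$, so its expansion at $0$ has a finite order $\delta$ and a continuous initial form $\beta\neq0$. Put $P=P_0+\dots+P_\delta$. Taylor's formula gives $F(tv,P(tv))=O(t^{2\delta+1})$ and
$$F\big(tv,P(tv)+t^{\delta+1}u\big)=t^{2\delta+1}\big[\alpha(v)+\beta(v)u+tE(t,v,u)\big],$$
where $\alpha$ and $E$ are continuous polynomials.

Let $v$ range over a closed ball on which $|\beta|$ is bounded away from zero. Choose $A$ with $A\inf|\beta|>\sup|\alpha|+1$ on this ball. Then choose $t_0>0$ such that $|tE|<1$ for these $v$ and all complex $t,u$ with $|t|\le t_0$, $|u|\le A$. By Rouché's theorem, the bracket has a unique zero in $|u|<A$, and this zero is holomorphic in $t$. For small real $t\neq0$ it equals $t^{-\delta-1}(\varphi(tv)-P(tv))$, because the latter is a zero and tends to $-\alpha(v)/\beta(v)$.

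Cauchy's estimates give $|P_k(v)|\le At_0^{\delta+1-k}$ on the ball for all $k>\delta$, and (4) yields the required bound. Thus $\sum_kP_k$ converges on a ball centered at $0$ and contained in $U$. It equals $\varphi$ on each diameter by the identity theorem. $\square$

**Proof of Theorem 3.1** If $X=\mathbb R$, apply Lemma 3.3 at each point of $U$, noting that $\beta(1)\ne0$.

Let $X=\mathbb R^d$, and translate a given point of $U$ to $0$. Take $\psi,\beta$ from Lemma 3.3 and a ball $U_0\subset U$ centered at $0$ on which $\psi$ is analytic. Let $\pi$ be the product of $\beta$ and a nonzero coefficient of $F$, viewed as a polynomial in $z$.

If $x\in U_0$ and $\pi(x)\ne0$, then $t\mapsto\varphi(tx)$ is algebraic of degree at most $D$ on the interval $\{t:tx\in U_0\}$. It is analytic by the one-dimensional case, and it agrees with $\psi(tx)$ near $t=0$. Hence $\varphi(x)=\psi(x)$. Any other point of $U_0$ lies on a line on which $\pi$ has finitely many zeros, so continuity along lines gives $\varphi=\psi$ there too.

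For general $X$, every finite-dimensional subspace lies in a finite-dimensional $X_0$ with $F|_{X_0\times\mathbb R}\ne0$. The finite-dimensional case and Lemma 3.4, applied at each point of $U$, complete the proof. $\square$

For rational functions a quadratic order is enough.

**Theorem 3.2** *Let $U$ be an open subset of a real normed space, and let $\varphi:U\to\mathbb R$ be rational of degree at most $D$. If $\varphi$ is $n$-times Gâteaux differentiable at every point of $U$, where $n\ge1$ and $n>D^2/2-3$, then $\varphi$ is analytic on $U$.*

**Proof** By Lemma 3.4 we may assume $X=\mathbb R^d$. Cancel the common factors of $p$ and $q$. The identity $q\varphi=p$ persists, by continuity along lines. The common complex zero set $\Sigma$ of $p,q$ is now empty or has dimension at most $d-2$. We show that $q$ has no zero in $U$.

Suppose, after a translation, that $0\in U$ and $m=\operatorname{ord}q\ge1$. Then $0\in\Sigma$, so $d\ge2$. If $m=1$, the real zeros of $q$ near $0$ form an analytic hypersurface on which $p$ vanishes. Then $p$ vanishes on its complexification, contrary to $\dim\Sigma\le d-2$. So $m\ge2$. Moreover, $p-qP^\varphi$ is $o(t^{n+m})$ along every line through $0$, and hence has order at least $n+m+1$.

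The pairs $(x,\Pi)$, where $\Pi$ is a two-dimensional complex subspace and $0\ne x\in\Sigma\cap\Pi$, form a set of dimension at most $2(d-2)$. This is the dimension of the space of all such $\Pi$. So a generic $\Pi$ meets $\Sigma$ in a finite set. On it, $p$ and $q$ are coprime and $q$ still has order $m$. Therefore
$$D^2\ge I_0(p,q)=I_0(p-qP^\varphi,q)\ge(n+m+1)m\ge2(n+3),$$
contrary to the assumption on $n$. $\square$

## 4 Higher-order necessary and sufficient optimality conditions

We first obtain a range of degrees in which the conditions of [12] are valid.

**Theorem 4.1** *Let $n,D\ge2$. Assume that the data $f,g,h$ of (MP) belong to $\mathcal A(n,D)$ with $n\ge D(D-1)^2$, or to $\mathcal R(n,D)$ with $n>D^2/2-3$. Then* (N$_n$) *and* (S$_n$) *hold.*

**Proof** By Theorems 3.1 and 3.2, $f(\bar x+v)=P^f(v)+o(\|v\|^n)$, and likewise for $g$ and $h$. These uniform expansions justify the arguments of [12], which we recall.

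In (N$_n$), choose $x(t)=\bar x+\gamma(t)+o(t^n)\in C$. For small $t>0$,
$$g(x(t))=g(\bar x)+\sum_{k=1}^m\frac{t^k}{k!}H_k^g+o(t^m)\in-S,\qquad f(x(t))-f(\bar x)=\frac{t^n}{n!}H_n^f+o(t^n).$$
So $H_n^f\in-\operatorname{int}Q$ would contradict weak minimality.

If the conclusion of (S$_n$) fails, there are feasible points $x_j=\bar x+t_jw_j$ and vectors $b_j\in Q$ with
$$t_j\downarrow0,\quad\|w_j\|=1,\quad w_j\to w,\quad f(x_j)-f(\bar x)+b_j=o(t_j^n).$$
By convexity, $w_j$ and $w$ belong to $T_{\bar x}C$. The first-order expansions of $g$ and $h$ show that $w$ satisfies the two constraints in (ii). The expansion of $f$ and (i) give $f_G^{(n)}(\bar x)(w_j)^n+o(1)\in-Q$. Passing to the limit contradicts (ii). $\square$

The next theorem shows that both ranges are of the right order.

**Theorem 4.2** *Let $n\ge2$, and fix either of the assertions* (N$_n$), (S$_n$). *Let $D_{\rm alg}(n)$, respectively $D_{\rm rat}(n)$, be the least $D$ for which it fails for some problem with data in $\mathcal A(n,D)$, respectively $\mathcal R(n,D)$. Then*
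$$n^{1/3}<D_{\rm alg}(n)\le2n^{1/3}+6,\qquad\sqrt{2n+6}\le D_{\rm rat}(n)<\sqrt{2n}+4.$$
*The upper bounds are given by scalar problems on $\mathbb R^2$ whose objectives are continuous near $\bar x$ and analytic in a punctured neighborhood of $\bar x$.*

**Proof** The lower bounds follow from Theorem 4.1, which in particular excludes $D\le2$. For the upper bounds, take $\bar x=0$, $Y=Z=\mathbb R$ and $Q=S=\mathbb R_+$, and write $(x,y)$ for points of $X=\mathbb R^2$.

*Step 1: one function defeats both assertions.* Suppose that $\varphi(0)=0$ and that $\varphi$ is $n$-times Gâteaux differentiable at $0$. Suppose also that, for some integers $2\le b\le n$ and $1\le\kappa\le n$,
$$\varphi(t,t^b)=t^\kappa(1+o(1)),\qquad P^\varphi(t,t^b)=o(t^n)\qquad(t\downarrow0).\tag{5}$$

For (N$_n$), take
$$C=\{(t,t^b):t\ge0\},\qquad g=-x,\qquad f=\varphi+(y-x^b)^2-\tfrac14x^n.\tag{6}$$
By (5), the origin is a local minimum. The arc $\gamma(t)=(t,t^b)$ gives $H_1^g=-1$, $H_k^f=0$ for $1\le k<n$, and $H_n^f=-n!/4$. So (N$_n$) fails.

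For (S$_n$), take
$$C=\mathbb R^2_+,\qquad g=0,\quad h=0,\qquad f=\tfrac12(x+y)^n+P^\varphi-\varphi.$$
Then $P^f=\frac12(x+y)^n$, so (i) and (ii) hold. But $f(t,t^b)<0$ for small $t>0$ by (5), so the origin is not even a local minimum.

*Step 2: a criterion for Gâteaux differentiability.* Let $b\ge2$ and $\mu\ge1$ be integers, and let $\Phi(y,\xi)=\sum c_{ik}y^i\xi^k$ be a convergent series. Suppose that
$$\varphi(x,0)=0,\qquad\varphi(x,y)=y^\mu\Phi(y,x^b/y)\quad\text{when }y\ne0\text{ and }y,\ x^b/y\text{ are small}.\tag{7}$$
We claim that if $n<b\mu$, then $\varphi$ is $n$-times Gâteaux differentiable at $0$ and $P^\varphi(t,t^b)=o(t^n)$.

The term $c_{ik}x^{bk}y^{\mu+i-k}$ of (7) is homogeneous of degree $\mu+i+(b-1)k$. If $k\ge\mu+i$, this degree is at least $b\mu>n$. So the finitely many terms of degree at most $n$ are monomials divisible by $y$. Let $P$ be their sum. On each line through $0$ other than the $x$-axis, (7) gives $\varphi=P+O(t^{n+1})$. On the $x$-axis both $\varphi$ and $P$ vanish. At $(t,t^b)$, each monomial of $P$ becomes $c_{ik}t^{b(\mu+i)}=o(t^n)$. This proves the claim.

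In the next two steps we use the polynomial
$$q=(y-x^b)^2+y^{2b}.$$
It has degree $2b$, and its only real zero is the origin. With $\xi=x^b/y$, it equals $y^2\big((1-\xi)^2+y^{2b-2}\big)$.

*Step 3: rational functions.* Put $\varphi=y^{2b+1}/q$ and $\varphi(0)=0$. This function satisfies $|\varphi|\le|y|$ and is analytic off the origin. It is both rational and algebraic of degree at most $2b+1$. It satisfies (7) with $\mu=2b-1$, and $\varphi(t,t^b)=t^b$. So (5) holds whenever $b\le n<b(2b-1)$.

Given $n\ge2$, take the least $b\ge2$ with $n<b(2b-1)$. Then $n\ge b$ and $2n\ge(2b-2)(2b-3)>(2b-3)^2$. Hence $2b+1<\sqrt{2n}+4$, which proves the rational bound. It also proves the algebraic bound for $n<18$, since $\sqrt{2n}\le2n^{1/3}+2$ in that range.

*Step 4: algebraic functions.* Let $b\ge3$, $a=2b-2$, $D=4b-2$ and $3\le j\le D$. Let $\omega_j(\theta)=\theta+O(\theta^2)$ be the analytic solution near $0$ of
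$$\omega=\theta(1+\omega)^j.\tag{8}$$
Put
$$\theta=\frac{y^{a(j-1)}}q,\quad\theta(0)=0,\qquad\zeta=y^a\big(1+\omega_j(\theta)\big),\qquad\varphi=\zeta-y^a.$$
Since $q\ge y^{2b}$ and $a(j-1)>2b$, the function $\theta$ is continuous. So $\zeta$ is continuous near the origin and analytic in a punctured neighborhood of it. By (8),
$$(\zeta-y^a)\big((y-x^b)^2+y^{2b}\big)=\zeta^j.$$
Thus $\zeta$ is algebraic of degree at most $D$.

The function $\varphi=y^a\omega_j(\theta)$ satisfies (7) with $\mu=aj-2$. Moreover, $\varphi(t,t^b)=t^\kappa(1+o(1))$ with
$$\kappa=b(aj-2b)=b\big(a(j-1)-2\big)\ge b.$$
Hence (5) holds, and $\varphi\in\mathcal A(n,D)$, whenever
$$b\big(a(j-1)-2\big)\le n<b(aj-2).$$
As $j$ runs from $3$ to $D$, these intervals cover the range $l_b\le n<u_b$, where
$$l_b=b(4b-6),\qquad u_b=b(8b^2-12b+2).$$
We have $l_3=18$, and for $b\ge3$ we have $l_{b+1}\le u_b$ and $u_b\ge(2b-2)^3$.

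Given $n\ge18$, take the least $b\ge3$ with $n<u_b$. Then $n\ge l_b$ and $n\ge(2b-4)^3$. Therefore $D=4b-2\le2n^{1/3}+6$. $\square$

**Remark 4.1** For the functions of Step 4, the set $C$ in (6) can be replaced by $\mathbb R^2$. Indeed, $\varphi\ge0$ near $0$, so $f\ge0$ where $(y-x^b)^2\ge|x|^n/4$. In the remaining region, $n\ge l_b\ge2b^2$ gives $y=x^b(1+o(1))$ and $q\le(\frac54+o(1))x^{2b^2}$. Hence $\varphi\ge(\frac45+o(1))|x|^\kappa>|x|^n/4$ there.

Three examples conclude the paper. The first two show that the thresholds of Section 3 remain sharp, exactly for even degree in the rational case and in order in the algebraic case, when all the derivatives are continuous.

**Example 4.1** Let $k\ge2$, $D=2k$, $u=x^2+y^2$ and $q=u-x^{2k}$. Near $0$ one has $q\ge u/2$. For every $i\ge2$,
$$\frac{u^i}q=\frac{(q+x^{2k})^i}q=\text{polynomial}+\frac{x^{2ki}}q.$$
The partial derivatives of order $l$ of the last term are $O(\|(x,y)\|^{2ki-2-l})$. So $u^i/q$, extended by $0$ at the origin, is of class $C^{2ki-3}$ near $0$. It is not analytic, because $u=x^{2k}$ does not vanish identically on the complex curve $\{q=0\}$ near $0$.

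Taking $i=k$, we obtain a nonanalytic rational function of degree $D$ and class $C^{D^2/2-3}$. Hence the threshold of Theorem 3.2 is exact for every even $D\ge4$.

**Example 4.2** Keep $k,u,q$ from Example 4.1, and let $D=4k$. With $\omega_D$ as in (8), put
$$\theta=u^{k(D-1)}/q,\quad\theta(0)=0,\qquad\zeta=u^k\big(1+\omega_D(\theta)\big).$$
By Example 4.1, $\theta$ and $\zeta$ are of class $C^{D^2(D-1)/8-3}$ near $0$. The function $\zeta$ is algebraic of degree at most $D$, since
$$(\zeta-u^k)q=\zeta^D.\tag{9}$$

If $\zeta$ were analytic, (9) would hold in a complex neighborhood of $0$. Take a point of $\{q=0\}$ close to the origin and distinct from it. There $u\ne0$ and $dq\ne0$, while (9) gives $\zeta=0$. Differentiating (9) at this point gives $u^k\,dq=0$, a contradiction. Hence the cubic order in Theorem 3.1 cannot be lowered.

**Example 4.3** Gâteaux differentiability at $\bar x$ alone does not suffice in Theorem 4.1. The function
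$$\varphi(x,y)=\max\{0,\ x^4-4(y-x^2)^2\}$$
is locally Lipschitz and algebraic of degree at most $5$. It vanishes near $0$ on every line through $0$, so $P^\varphi=0$ for every $n$. Since $\varphi(t,t^2)=t^4$, it satisfies (5) for every $n\ge4$. By Step 1 above, this single function yields counterexamples to (N$_n$) and (S$_n$) for all these orders.
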